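# Coherent conditional independence and its closure: Complete rules for countable variables, undecidability for finite ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which independence statements follow from given ones when uncertainty is described by a coherent, finitely additive, conditional probability. Variables are logically independent, and a statement is tested on all events of its two sides, for each value of the conditioning variables. For countable ranges we characterize the models of irrelevance, of symmetric cs-independence and of Hammond's independence by finite systems of rules. In particular, every semi-graphoid, hence every graphoid, is the independence model of a strictly positive finitely additive probability. For finite ranges of unspecified size, implication is undecidable. This holds for every notion that is checked separately at each conditioning value, entails irrelevance, and is satisfied by strictly positive product distributions.

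*Keywords:* Conditional independence models; Coherent conditional probability; Graphoid properties; Completeness; Undecidability

## 1. Introduction

Pearl and Paz conjectured that the semi-graphoid properties characterize probabilistic conditional independence (see [16]). Finite systems of rules are indeed complete for marginal statements [8], for saturated statements [9] and for inferences from two premises [19]. In general the conjecture fails. Studený [18] proved that discrete distributions have no finite characterization, and Li [15] and Kühne and Yashfe [14] proved that their implication problem is undecidable.

These results concern Kolmogorov's theory. In de Finetti's theory [6,7], probability is only finitely additive and any possible event may be a conditioning event. Several notions of independence have been proposed in this framework, among them cs-independence [3,20] and the notions of Hammond [12] and of Kohlberg and Reny [13]. They have been tested against the individual graphoid properties, some of which may fail [4,5,20]. To our knowledge, for none of them was it known whether a complete system of rules exists, or whether implication is decidable.

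The question underlies the work of Baioletti, Busanello and Vantaggi [1]. They take statements compatible with a coherent assessment and compute a compact representation of the graphoid closure, the *fast closure*. One would like to know whether this closure is itself the model of a coherent conditional probability, so that no consequence has been missed, and what the actual consequences are.

We answer both questions for logically independent variables. The answer depends on their ranges.

For *countable* ranges, every graphoid closure is the model of a strictly positive finitely additive probability, and so is every semi-graphoid (Corollary 7). Thus the representation conjectured by Pearl and Paz exists once countable additivity is dropped. More precisely, the models of Hammond's independence are characterized by symmetry, decomposition, weak union and one further rule (Theorem 6). We also characterize the models of irrelevance and of symmetric cs-independence, taken event by event (Theorem 8 and Corollary 9).

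For *finite* ranges, implication is undecidable for all these notions, and for every other notion satisfying three mild requirements (Theorem 14). This does not follow directly from [14,15]. Their counterexamples have null configurations, on which a classical statement imposes nothing, whereas a coherent statement also constrains the probabilities conditional on them.

Section 2 fixes the rules and the notions of independence. Section 3 treats countable variables and Section 4 finite ones. Section 5 contains some final comments.

## 2. Graphoids and coherent independence

Let $S=\{1,\dots,n\}$, and let $S^{(3)}$ be the set of triples $(A,B,C)$ of disjoint subsets of $S$ with $A,B\neq\emptyset$. The transpose of $\theta=(A,B,C)$ is $\theta^T=(B,A,C)$. We consider the following rules, in which all unions are disjoint.

- **G1** From $(A,B,C)$ deduce $(B,A,C)$ (symmetry).
- **G2** From $(A,B\cup D,C)$ deduce $(A,B,C)$ (decomposition).
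- **G2s** From $(A\cup D,B,C)$ deduce $(A,B,C)$.
- **G3** From $(A,B\cup D,C)$ deduce $(A,B,C\cup D)$ (weak union).
- **G4** From $(A,B,C\cup D)$ and $(A,D,C)$ deduce $(A,B\cup D,C)$ (contraction).
- **G5** From $(A,B,C\cup D)$ and $(A,D,C\cup B)$ deduce $(A,B\cup D,C)$ (intersection).

A subset of $S^{(3)}$ is a *semi-graphoid* if it is closed under G1–G4, and a *graphoid* if it is closed under G1–G5. We write $\bar J$ for the graphoid closure of $J$.

We use the generalized inclusion of [1]: $(A,B,C)\sqsubseteq(A',B',C')$ means that $C'\subseteq C\subseteq A'\cup B'\cup C'$, and that either $A\subseteq A'$, $B\subseteq B'$ or $A\subseteq B'$, $B\subseteq A'$. In this case the first triple follows from the second by G1–G3 [1, Proposition 1].

Each variable $Y_i$ has a finite or countably infinite range $\Omega_i$ with at least two elements. The variables are logically independent, so the sample space is $\Omega=\prod_i\Omega_i$. Every subset of $\Omega$ is an event. An *$A$-event* is one that depends only on $Y_A=(Y_i)_{i\in A}$. A *$C$-context* is an event $\{Y_C=c\}$; for $C=\emptyset$ it is $\Omega$.

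A *conditional probability* assigns a number $P(E|H)$ to every event $E$ and every nonempty event $H$. Each $P(\cdot|H)$ is a finitely additive probability with $P(H|H)=1$, and

$$P(E\cap F|H)=P(E|H)\,P(F|E\cap H)\qquad\text{whenever }E\cap H\ne\emptyset .$$

Coherent assessments are the restrictions of such functions [3,7]. A finitely additive probability on all subsets of $\Omega$ is *strictly positive* if every point has positive mass. It then defines a conditional probability by taking ratios.

**Definition 1.** Let $P$ be a conditional probability. The following conditions are required for all $C$-contexts $Z$, all $A$-events $E,E'$ and all $B$-events $F,F'$, with $E',F'$ nonempty.

(i) The *irrelevance model* $\mathcal I(P)$ consists of the triples $(A,B,C)$ such that $P(E|F'\cap Z)=P(E|Z)$.

(ii) The *symmetric cs-model* $\mathcal M_{cs}(P)$ consists of the triples $\theta$ such that $\theta,\theta^T\in\mathcal I(P)$.

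(iii) The *Hammond model* $\mathcal M_h(P)$ consists of the triples $(A,B,C)$ such that

$$P(E|E'\cap F'\cap Z)=P(E|E'\cap Z),\qquad P(F|E'\cap F'\cap Z)=P(F|F'\cap Z).$$

If $P$ is strictly positive, the three models coincide with the classical model $\mathcal M(P)$, defined by

$$P(E\cap F|Z)=P(E|Z)\,P(F|Z).\tag{1}$$

**Remark 1.** The cs-independence of two events consists of an equality of conditional probabilities and a condition on zero-layers [3]. For logically independent events, the condition on zero-layers is automatic when the equality holds in both directions. This explains the name in (ii). The literature contains different extensions to random vectors (see [5,20]); in Section 3 we use only Definition 1.

Given a notion of independence and a class of conditional probabilities, $J$ *implies* $\theta$ if every member of the class that satisfies all triples of $J$ also satisfies $\theta$.

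## 3. Closure for countable variables

### 3.1. Sound rules

We introduce two rules. In the second, $D$ and $D'$ may be empty.

- **T** Given $(A\cup B,D,C)$, from either of $(A,B,C)$ and $(A,B,C\cup D)$ deduce the other (transport).
- **W** From $(A,B\cup D,C)$ and $(A\cup D',B,C')$, with $C\cup D=C'\cup D'$, deduce $(A,B,C\cup D)$ (two-sided weak union).

**Proposition 2.** *For every conditional probability $P$:*

1. *$\mathcal I(P)$ is closed under G2, G2s and G3;*
2. *$\mathcal M_{cs}(P)$ is closed under G1, G2 and W;*
3. *$\mathcal M_h(P)$ is closed under G1, G2, G3 and T.*

**Proof.** The claims about G1, G2 and G2s are immediate. Let $Z$ be a $C$-context and $Z'$ a $D$-context. If $F'$ is a nonempty $B$-event, then $Z'$ and $F'\cap Z'$ are nonempty $(B\cup D)$-events. Using them in Definition 1 gives G3 for $\mathcal I(P)$ and for $\mathcal M_h(P)$.

By G3, the first premise of W puts $(A,B,C\cup D)$ in $\mathcal I(P)$, and the second premise puts its transpose there.

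Finally, if $(A\cup B,D,C)\in\mathcal M_h(P)$, then $P(G|H\cap Z'\cap Z)=P(G|H\cap Z)$ for all $(A\cup B)$-events $G,H$ with $H\neq\emptyset$. Hence the equations defining $(A,B,C\cup D)$ are the same as those defining $(A,B,C)$. □

### 3.2. Products

To prove that these rules are complete, we exclude triples by separate constructions and then combine the results. Define

$$d_P(A,B,C)=\sup\,\bigl|P(E|F\cap Z)-P(E|Z)\bigr|,$$

where $E$ is an $A$-event, $F$ a nonempty $B$-event and $Z$ a $C$-context. Thus $\theta\in\mathcal I(P)$ if and only if $d_P(\theta)=0$.

Every bounded function is a uniform limit of simple functions, so it has an integral with respect to a finitely additive probability. Let $P_1,P_2$ be strictly positive on $\prod_i\Omega_i^1$ and $\prod_i\Omega_i^2$. Their *product* is the strictly positive probability

$$P(G)=\int P_2(G_x)\,dP_1(x)$$

on $\prod_i(\Omega_i^1\times\Omega_i^2)$, where $G_x$ is the section of $G$ at $x$. A context has the form $Z=Z_1\times Z_2$, and $P(\cdot|Z)$ is obtained by the same formula from $P_1(\cdot|Z_1)$ and $P_2(\cdot|Z_2)$. In particular, if $E$ and $F$ concern only one factor, the difference $P(E|F\cap Z)-P(E|Z)$ is the same as in that factor.

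**Lemma 3.** *For every triple $\theta$, the product $P$ satisfies $d_P(\theta)\le d_{P_1}(\theta)+d_{P_2}(\theta)$.*

**Proof.** Let $\theta=(A,B,C)$ and $d_k=d_{P_k}(\theta)$. Given $E,F,Z$, put $e(x)=P_2(E_x|Z_2)$ and $f(x)=P_2(F_x|Z_2)$. Then

$$|P_2(E_x\cap F_x|Z_2)-e(x)f(x)|\le d_2f(x).$$

The function $e$ depends only on $x_A$. It is the uniform limit of $N^{-1}\sum_{k=1}^N\mathbf 1_{\{e\ge k/N\}}$, which are averages of indicators of $A$-events. The same holds for $f$ and $B$-events. Hence, with integrals taken under $P_1(\cdot|Z_1)$,

$$\Bigl|\int ef-\int e\int f\Bigr|\le d_1\int f .$$

Together these give $|P(E\cap F|Z)-P(E|Z)P(F|Z)|\le(d_1+d_2)P(F|Z)$. □

### 3.3. The basic construction

We use two classical features of finite additivity [6,7,17]. First, a probability is not determined by its conditional probabilities on a countable partition. This lets conditioning behave as in context-specific independence [2]. Second, iterated integrals depend on their order. This lets two variables share a bit that neither reveals alone.

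On $\mathbb N=\{1,2,\dots\}$, let $\mu_0$ be the countably additive probability with $\mu_0(\{m\})=2^{-m}$. Let $\mu_1$ be a finitely additive probability on all subsets that vanishes on finite sets, for instance the one given by a free ultrafilter. Every variable has range $\{-1,0,1\}\times\mathbb N^n$, and we write $Y_i=(s_i,m_{i1},\dots,m_{in})$.

A *state* is a triple $\xi=(s,u,\tau)$ with $s\in\{-1,0,1\}^S$, $u\in\{0,1\}^S$ and $\tau_{ij}\in\{-1,1\}$ for $i<j$. Its restriction $\xi_A$ consists of the $s_i,u_i,\tau_{ij}$ whose indices all lie in $A$.

Each state defines a finitely additive probability $Q_\xi$. The signs are fixed at $s$, and the coordinates $m_{ij}$ are integrated out one at a time, $m_{ij}$ with respect to $\mu_{u_i}$. To specify the order, list the sets $\{i,j\}$, singletons included, once and for all, and treat them in that order. For $i<j$, integrate $m_{ij}$ immediately before $m_{ji}$ if $\tau_{ij}=1$, and immediately after it otherwise. These probabilities have the following properties.

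(a) For an $A$-event $E$, the number $q_E=Q_\xi(E)$ depends only on $\xi_A$. Indeed, integration over the other coordinates has no effect, and $\xi_A$ determines the relative order of the coordinates of $Y_A$.

(b) $Q_\xi$ is multiplicative on events that concern disjoint sets of variables, since each integration acts on a single factor.

(c) For a $C$-context $Z$, we have $Q_\xi(Z)=0$ unless $u_C=0$ and $s_C$ agrees with $Z$. In that case $Q_\xi(Z)$ is a positive number depending only on $Z$.

(d) If $i<j$ and $u_i=u_j=1$, then $\operatorname{sgn}(m_{ij}-m_{ji})=\tau_{ij}$ with probability one. Indeed, the coordinate integrated first exceeds any fixed value with probability one.

Now fix disjoint nonempty sets $A,B$, put $R=S\setminus(A\cup B)$, and fix a family $\mathcal K$ of subsets of $R$ and numbers $\delta,\rho\in(0,\frac12]$. Let $\pi_0$ be the distribution on states under which all components are independent and:

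- $u_i=0$ with probability $\delta$;
- $s_i$ is symmetric, and is nonzero with probability $\rho$ if $i\in B$ and $\frac12$ otherwise;
- $\tau_{ij}$ is uniform.

We write $\mathbb E$ for expectation under $\pi_0$. Put $v_i=u_i/(1-\delta)$, so that $\mathbb Ev_i=1$ and $0\le v_i\le2$. Define

$$\gamma_A=\prod_{i\in A}u_is_i\prod_{\substack{i,j\in A\\ i<j}}\tau_{ij},\qquad 
\Phi=\gamma_A\gamma_B\sum_{K\in\mathcal K}\ \prod_{i\in K}(1-v_i)\prod_{i\in R\setminus K}v_i ,$$

where $\gamma_B$ is defined like $\gamma_A$. Then $|\Phi|\le3^n$ and $\mathbb E\Phi=0$. With $\varepsilon=3^{-n}/2$, the finite mixture

$$P=\sum_\xi\pi_0(\xi)\bigl(1+\varepsilon\Phi(\xi)\bigr)Q_\xi\tag{2}$$

is a finitely additive probability. It is strictly positive by (c).

The next lemma describes how $P$ behaves on an arbitrary triple.

**Lemma 4.** *Let $\theta=(A',B',C')$ and $X'=A'\cup B'\cup C'$. If each of $A$ and $B$ is contained in $A'$ or in $B'$, put*

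$$\Phi_\theta=\gamma_A\gamma_B\sum_{\substack{K\in\mathcal K\\ C'\subseteq K\subseteq X'}}\ \prod_{i\in K\setminus C'}(1-v_i)\prod_{i\in(X'\cap R)\setminus K}v_i ;\tag{3}$$

*otherwise put $\Phi_\theta=0$. Then, for every $A'$-event $E$, $B'$-event $F$ and $C'$-context $Z$,*

$$P(E\cap F|Z)=\mathbb E\bigl[q_E\,q_F\,(1+\varepsilon\Phi_\theta)\bigr].\tag{4}$$

**Proof.** By (b) and (c), conditioning on $Z$ amounts to conditioning the weights in (2) on $u_{C'}=0$ and on a value of $s_{C'}$. By (a), we may then average $\Phi$ over all remaining components outside $\xi_{A'}$ and $\xi_{B'}$.

The result is zero in three cases:

- $A\cup B$ meets $C'$, because a factor $u_i$ vanishes;
- $A\cup B\not\subseteq X'$, because a factor $s_i$ is averaged;
- $A$ or $B$ meets both $A'$ and $B'$, because a factor $\tau_{ij}$ is averaged.

Otherwise $v_i$ is replaced by $0$ for $i\in C'$ and by $1$ for $i\notin X'$, which gives (3). In all cases $\mathbb E\Phi_\theta=0$, so no further normalization is needed. □

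The triples selected by $\mathcal K$ fail by a margin that does not depend on $\delta$ or $\rho$.

**Lemma 5.** *There are an $A$-event $E$ and a nonempty $B$-event $F$, not depending on $\delta$ or $\rho$, such that*

$$P(E|F\cap Z)-P(E|Z)\ge\varepsilon\,4^{-n-1}$$

*for every $K\in\mathcal K$ and every $K$-context $Z$.*

**Proof.** Let $E$ be the event

$$\prod_{i\in A}s_i\prod_{i,j\in A,\ i<j}\operatorname{sgn}(m_{ij}-m_{ji})=1,$$

and define $F$ in the same way from $B$. For $\theta=(A,B,K)$, formula (3) gives $\Phi_\theta=\gamma_A\gamma_B$. Since $\mathbb E\gamma_A=\mathbb E\gamma_B=0$, formula (4) gives

$$P(E|F\cap Z)-P(E|Z)=\varepsilon\,\mathbb E[q_E\gamma_A]\,\frac{\mathbb E[q_F\gamma_B]}{\mathbb E q_F}.$$

By (d), $q_E=1$ when $\gamma_A=1$ and $q_E=0$ when $\gamma_A=-1$. Hence $\mathbb E[q_E\gamma_A]=\frac12\bigl(\frac{1-\delta}2\bigr)^{|A|}$. Likewise $\mathbb E[q_F\gamma_B]=\frac12((1-\delta)\rho)^{|B|}$, while $\mathbb Eq_F\le\rho^{|B|}$. The bound follows from $1-\delta\ge\frac12$. □

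### 3.4. Completeness for Hammond's independence

We can now prove the first characterization.

**Theorem 6.** *For $\mathcal M\subseteq S^{(3)}$ the following conditions are equivalent:*

1. *$\mathcal M$ is closed under G1, G2, G3 and T;*
2. *$\mathcal M=\mathcal M(P)$ for a strictly positive finitely additive probability $P$ on countable ranges;*
3. *$\mathcal M=\mathcal M_h(P)$ for a conditional probability $P$ on countable ranges.*

**Proof.** The second condition implies the third, and the third implies the first by Proposition 2. Assume the first. For each pair $(A,B)$ of disjoint nonempty sets, let $P_{A,B}$ be the probability (2) with $\delta=\rho=\frac12$ and

$$\mathcal K=\{K\subseteq R:(A,B,K)\notin\mathcal M\}.$$

We claim that $P_{A,B}$ satisfies every $\theta=(A',B',C')\in\mathcal M$. By (4), equation (1) holds as soon as $\Phi_\theta$ depends on only one of $\xi_{A'}$ and $\xi_{B'}$. This is trivial when $\Phi_\theta=0$, so two cases remain.

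Suppose that $A$ and $B$ lie on opposite sides of $\theta$. A set $K$ occurring in (3) would satisfy $(A,B,K)\sqsubseteq\theta$, and hence $(A,B,K)\in\mathcal M$. Therefore the sum is empty.

Suppose that they lie on the same side. By symmetry we may take $A\cup B\subseteq A'$. The sets $K\subseteq R$ with $C'\subseteq K\subseteq X'$ are those of the form

$$K=C'\cup K_1\cup K_2,\qquad K_1\subseteq A'\cap R,\quad K_2\subseteq B' .$$

For nonempty $K_2$ we have $(A\cup B,K_2,C'\cup K_1)\sqsubseteq\theta$, so this triple is in $\mathcal M$. By T, $K\in\mathcal K$ if and only if $C'\cup K_1\in\mathcal K$. Thus, for fixed $K_1$, either no subset $K_2$ of $B'$ occurs in (3) or all of them do. In the second case the factors indexed by $B'$ sum to

$$\sum_{K_2\subseteq B'}\ \prod_{i\in K_2}(1-v_i)\prod_{i\in B'\setminus K_2}v_i=1 .$$

So $\Phi_\theta$ depends only on $\xi_{A'}$, and the claim is proved.

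Let $P$ be the product of all the $P_{A,B}$, in any order. By Lemma 3, $\mathcal M\subseteq\mathcal M(P)$. A triple $(A,B,K)\notin\mathcal M$ fails in $P_{A,B}$ by Lemma 5, and therefore fails in $P$. □

Hence, on countable ranges, the consequences of $J$ for Hammond's independence form its closure under G1, G2, G3 and T. The same theorem gives the representation conjectured by Pearl and Paz.

**Corollary 7.** *Every semi-graphoid is the model of a strictly positive finitely additive probability on countable ranges. In particular, this holds for the graphoid closure $\bar J$ of every $J\subseteq S^{(3)}$.*

**Proof.** It suffices to derive T from G1–G4. From $(A\cup B,D,C)$ we obtain $(A,D,C)$ and $(A,D,B\cup C)$. By G4, either of $(A,B,C\cup D)$ and $(A,B,C)$ then yields $(A,B\cup D,C)$, from which both follow. □

**Example 1.** The triples $(\{1\},\{2\},\{3\})$, $(\{1\},\{3\},\{4\})$, $(\{1\},\{4\},\{2\})$ and their transposes form a graphoid. Every distribution on finite ranges that satisfies them also satisfies $(\{1\},\{3\},\{2\})$ [18]. By Corollary 7, some strictly positive finitely additive probability satisfies these six triples and no others.

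### 3.5. Completeness for irrelevance and cs-independence

The other two notions have more models, and to obtain them we need null events. We create these by letting $\delta$ and $\rho$ tend to zero.

**Theorem 8.** *A set $\mathcal I\subseteq S^{(3)}$ is the irrelevance model of a conditional probability on countable ranges if and only if it is closed under G2, G2s and G3.*

**Proof.** Necessity is part of Proposition 2. For sufficiency, the case $\mathcal I=S^{(3)}$ is covered by Theorem 6. Otherwise, for each $\sigma=(A,B,K)\notin\mathcal I$, let $P_{\sigma,\delta}$ be the probability (2) with $\mathcal K=\{K\}$ and $\rho=\delta$. We claim that

$$d_{P_{\sigma,\delta}}(\theta)=O(\delta)\qquad\text{for every }\theta=(A',B',C')\in\mathcal I,\tag{5}$$

with a constant depending only on $n$.

This is clear if $\Phi_\theta=0$. Otherwise each of $A,B$ lies on one side of $\theta$, we have $C'\subseteq K\subseteq X'$, and (3) has a single term. Write it as $f(\xi_{A'})g(\xi_{B'})$ by collecting the factors on each side. Both $|f|$ and $|g|$ are at most $2^n$. Note that $\mathbb E|1-v_i|=2\delta$. There are three cases.

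- If $B\subseteq A'$, then $f$ contains $\gamma_B$, which is nonzero with probability at most $\delta$. So $\mathbb E|f|=O(\delta)$.
- If $K$ meets $A'$, then $f$ contains a factor $1-v_i$. Again $\mathbb E|f|=O(\delta)$.
- Otherwise $B\subseteq B'$ and $C'\subseteq K\subseteq B'\cup C'$. If $A\subseteq A'$, then $\sigma$ would follow from $\theta$ by G2s, G2 and G3, contrary to $\sigma\notin\mathcal I$. Hence $A\subseteq B'$ and $f=\prod_{i\in A'}v_i$, so $\mathbb E|f-1|=O(\delta)$.

In each case $\mathbb E|f-\mathbb Ef|=O(\delta)$. Under the density $1+\varepsilon fg\ge\frac12$, the conditional density of $\xi_{A'}$ given $\xi_{B'}$, relative to $\pi_0$, is

$$1+\frac{\varepsilon g\,(f-\mathbb Ef)}{1+\varepsilon g\,\mathbb Ef}.$$

Its $L^1$ distance from $1$ is $O(\delta)$ for *every* value of $\xi_{B'}$. By (4), $P_{\sigma,\delta}(E|F\cap Z)$ is a weighted average of the corresponding conditional expectations of $q_E$. It is therefore within $O(\delta)$ of $\mathbb Eq_E$ for every nonempty $B'$-event $F$, including $F=\Omega$. This proves (5).

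Let $P_\delta$ be the product of the $P_{\sigma,\delta}$ over all $\sigma\notin\mathcal I$. Its sample space does not depend on $\delta$. Choose a free ultrafilter $\mathcal U$ on $\{2,3,\dots\}$ and put

$$P(E|H)=\lim_{k\to\mathcal U}P_{1/k}(E|H).$$

The axioms of conditional probability pass to this limit. By (5) and Lemma 3, $\mathcal I\subseteq\mathcal I(P)$. For $\sigma\notin\mathcal I$, Lemma 5 provides fixed events on which every $P_\delta$ violates $\sigma$ by a fixed margin. Hence $\sigma\notin\mathcal I(P)$. □

The symmetric case follows at once.

**Corollary 9.** *A set $\mathcal M$ equals $\mathcal M_{cs}(P)$ for some conditional probability $P$ on countable ranges if and only if it is closed under G1, G2 and W.*

**Proof.** Necessity is part of Proposition 2. Conversely, let $\mathcal I$ consist of the triples $(A,B,C\cup D)$ with $(A,B\cup D,C)\in\mathcal M$, where $D$ may be empty. This set is closed under G2, G2s and G3. By G1 and W, $\theta,\theta^T\in\mathcal I$ if and only if $\theta\in\mathcal M$. Now apply Theorem 8. □

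**Remark 2.** On countable ranges, implication for symmetric cs-independence can be tested in $O(n|J|)$ steps. Call $(A,B,K)$ *covered* if $J$ contains, up to transposition, a triple $(A',B',C')$ with $A\subseteq A'$, $B\subseteq B'$ and $C'\subseteq K\subseteq B'\cup C'$. By Theorem 8, $J$ implies $\theta$ if and only if both $\theta$ and $\theta^T$ are covered.

## 4. Closure for finite variables

From now on all ranges are finite, but their sizes are not specified. Given $P$, a triple $(A,B,C)$ and a $C$-context $Z$, the numbers $P(G|H\cap Z)$, for $(A\cup B)$-events $G,H$, form a conditional probability on $\Omega_A\times\Omega_B$. We call it the *section* at $Z$. The following definition allows us to treat many notions at once.

**Definition 10.** A notion of independence is *admissible* if there is a class $\mathcal P$ of conditional probabilities on products of two finite sets, each with at least two elements, such that:

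(i) a triple holds if and only if all its sections belong to $\mathcal P$;

(ii) every member of $\mathcal P$ satisfies $P(x|y)=P(x)$ for all values $x$ and $y$ of the first and second coordinates;

(iii) $\mathcal P$ contains every strictly positive product distribution.

The three notions of Definition 1 are admissible. So is non-symmetric cs-independence, with zero-layers computed from the restricted assessment as in [3]. So is the notion of Kohlberg and Reny [13], applied in each context, for which $\mathcal P$ consists of the limits of strictly positive products.

### 4.1. Encoding semigroup equations

A *presentation* consists of a finite alphabet with two distinguished letters $0$ and $g_*$, and a finite set of equations between nonempty words. The equations include $g0=0$ and $0g=0$ for every letter $g$.

Call a presentation *null* if its equations imply $g_*=0$ in every semigroup. Call it *refutable* if they hold, with $g_*\ne0$, in some finite semigroup $G$ with zero $0$ such that

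$$xy=x\ \Longrightarrow\ x=0\qquad(x,y\in G).\tag{6}$$

We use the following theorem of Gurevich and Lewis, which they applied to database dependencies. Their finite semigroups satisfy further cancellation laws, which we do not need.

**Theorem 11** ([10, Main Lemma], proved in [11]). *No decidable set of presentations contains all the null ones and none of the refutable ones.*

Given a presentation, replace each occurrence of a letter in an equation by a fresh letter, and add an equation identifying the fresh letter with the original. After this step, no letter occurs twice in the same equation.

We now build a set $J$ of triples, naming variables by their indices. The *core variables* are:

- $o$, $a$ and $b$;
- $g'$ and $g''$ for every letter $g$;
- a separate pair $\alpha,\omega$ for every equation.

A *triangle* $[p,q,r]$ stands for the triple $(\{r\},\{p\},\{q\})$. For each of the two sides $g_1\cdots g_k$ of each equation, using the pair $\alpha,\omega$ of that equation, we put in $J$ the triangles

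$$[o,\alpha,g_1'],\qquad[g_k'',\omega,o],\qquad[g_j'',o,g_{j+1}']\quad(1\le j<k),\tag{7}$$

$$[\alpha,p,q]\quad\text{for consecutive terms }p,q\text{ of }\ g_1',g_1'',g_2',g_2'',\dots,g_k',g_k'',\omega .\tag{8}$$

We also put in $J$ the triple $(\{0''\},\{0'\},\emptyset)$ and the triangles

$$[b,o,g_*'],\qquad[b,g_*',g_*''],\qquad[g_*'',o,a],\qquad[b,g_*'',a].\tag{9}$$

Finally, we add three variables $z,w_1,w_2$ and the triples

$$(\{z\},\{b\},\{a\}),\qquad(\{z\},\{w_1,w_2\},\{b\}),\qquad(\{w_1\},\{w_2\},\{z\}).\tag{10}$$

The triple to be tested is $\theta_*=(\{w_1\},\{w_2\},\emptyset)$.

### 4.2. Correctness of the encoding

We first show that a derivation in semigroups gives an implication, whatever null events are present.

**Lemma 12.** *If the presentation is null, then $J$ implies $\theta_*$ on finite ranges, for every admissible notion.*

**Proof.** Let $P$ satisfy $J$. For distinct variables $p,q$, the stochastic matrix $\bigl(P(Y_q=y'|Y_p=y)\bigr)_{y,y'}$ maps functions of $Y_q$ to functions of $Y_p$ and preserves constants. Let $\langle p,q\rangle$ be the induced linear map on functions modulo constants. It is zero exactly when all rows of the matrix are equal.

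For a triangle $[p,q,r]$, Definition 10(ii) gives $P(y_r|y_p,y_q)=P(y_r|y_q)$ for all values, null or not. Multiplying by $P(y_q|y_p)$ and summing over $y_q$, we get

$$\langle p,r\rangle=\langle p,q\rangle\langle q,r\rangle .\tag{11}$$

For each letter put $L_g=\langle o,g'\rangle\langle g',g''\rangle\langle g'',o\rangle$. For a side $g_1\cdots g_k$ of an equation, applying first (7) and then (8) gives

$$\begin{aligned}L_{g_1}\cdots L_{g_k}&=\langle o,\alpha\rangle\langle\alpha,g_1'\rangle\langle g_1',g_1''\rangle\langle g_1'',g_2'\rangle\cdots\langle g_k'',\omega\rangle\langle\omega,o\rangle\\&=\langle o,\alpha\rangle\langle\alpha,\omega\rangle\langle\omega,o\rangle .\end{aligned}$$

The last expression is the same for both sides of the equation. So the maps $L_g$ satisfy the presentation, and $L_{g_*}=L_0$. The triple $(\{0''\},\{0'\},\emptyset)$ gives $L_0=0$. By (9),

$$\langle b,a\rangle=\langle b,o\rangle L_{g_*}\langle o,a\rangle=0 .$$

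Regard $w=(w_1,w_2)$ as a single variable. The first two triples in (10) give $\langle w,z\rangle=\langle w,b\rangle\langle b,a\rangle\langle a,z\rangle=0$. Hence there are a context $Z=\{Y_z=z_0\}$ and a number $c>0$ such that $P(Z|Y_w=y)=c$ for every $y$. For $\{w_1,w_2\}$-events $E,H$ with $H\neq\emptyset$, summing over $y$ gives $P(E\cap Z|H)=c\,P(E|H)$ and $P(Z|H)=c$. Therefore

$$P(E|H\cap Z)=P(E|H).$$

Thus the only section of $\theta_*$ equals a section of $(\{w_1\},\{w_2\},\{z\})$, and so it belongs to $\mathcal P$. □

For the other direction we construct a distribution on which all admissible notions agree.

**Lemma 13.** *If the presentation is refutable, some strictly positive distribution on finite ranges satisfies $J$ and violates $\theta_*$.*

**Proof.** Let $G$ be a refuting semigroup, and give each fresh letter the value of its original. Adjoin a new identity $1$, and put $V=(G\cup\{1\})\setminus\{0\}$. The relation that links $x\in V$ to $xy$, for $y\in G$ with $xy\ne0$, is transitive, and it is irreflexive by (6). So there is an integer function $\ell$ on $V$ with $\ell(xy)>\ell(x)$ for all such $x,y$.

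*Arrows and labels.* The *arrows* are $p\to q$, $q\to r$ and $p\to r$ for each triangle in (7)–(9), together with $o\to g'$, $g'\to g''$ and $g''\to o$ for each letter. Inspection of these lists shows that no pair of variables is joined in both directions; here we use $g_j\ne g_{j+1}$. Hence three variables carry at most one triangle.

We label the arrows by elements of $G\cup\{1\}$:

- $g'\to g''$ has label $g$;
- for a side $g_1\cdots g_k$ of an equation, $\alpha\to g_j'$ has label $g_1\cdots g_{j-1}$, $\alpha\to g_j''$ has label $g_1\cdots g_j$, and $\alpha\to\omega$ has label $g_1\cdots g_k$;
- $b\to g_*''$ and $b\to a$ have label $g_*$;
- every other arrow has label $1$.

The labels are well defined because the letters of an equation are distinct and its two sides have the same value. In each triangle, the label of $p\to r$ is the product of the labels of $p\to q$ and $q\to r$. Define heights by

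$$\eta(g'')=0,\quad\eta(\omega)=\eta(b)=1,\quad\eta(o)=2,\quad\eta(\alpha)=\eta(a)=3,\quad\eta(g')=4 .$$

Every arrow with label $1$ increases the height.

*Small matrices.* Let $0<t<1$. For an arrow $p\to q$ with label $\lambda$, define a $V\times V$ matrix by

$$R_{pq}(x,y)=\begin{cases}t^{\,\eta(q)+5\ell(y)-\eta(p)-5\ell(x)}&\text{if }y=x\lambda,\\0&\text{otherwise.}\end{cases}$$

Every exponent that occurs is at least $1$, so all entries tend to zero with $t$. The exponents telescope, so $R_{pr}=R_{pq}R_{qr}$ for each triangle. Moreover $R_{0'0''}=0$ and $R_{ba}(1,g_*)\ne0$.

*The core distribution.* Give each core variable $|V|+1$ values. Let $(e_x)_{x\in V}$ be an orthonormal basis of the real functions with mean zero under the uniform distribution. For arrows and triangles put

$$f_{pq}=\sum_{x,y\in V}R_{pq}(x,y)\,e_x(Y_p)\,e_y(Y_q),\qquad f_{pqr}=f_{pq}f_{qr}-f_{pr}.$$

Each of these functions averages to zero in each of its variables. For the variable $Y_q$ in $f_{pqr}$, this is the identity $R_{pq}R_{qr}=R_{pr}$. For small $t$,

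$$1+\sum_{p\to q}f_{pq}+\sum_{[p,q,r]}f_{pqr}$$

is therefore a strictly positive density with respect to the uniform distribution. Its marginal on a triangle is

$$1+f_{pq}+f_{qr}+f_{pr}+f_{pqr}=(1+f_{pq})(1+f_{qr}),$$

so every triangle holds. Its marginal on an arrow is $1+f_{pq}$. Hence $Y_{0'}$ and $Y_{0''}$ are independent, while $Y_a$ and $Y_b$ are not.

*The last three variables.* Choose mean-zero functions $\varphi(Y_a)$ and $\psi(Y_b)$, bounded by $\frac14$, whose covariance $\kappa$ is not zero. Let $Y_z,Y_{w_1},Y_{w_2}$ take values $\zeta,y_1,y_2\in\{-1,1\}$, with conditional distribution given the core

$$\frac{1+\zeta\varphi(Y_a)}2\cdot\frac{1+(y_1+y_2)\psi(Y_b)+y_1y_2\kappa^2}4 .$$

This is strictly positive and satisfies the first two triples in (10). The conditional mean of $\psi$ given $Y_z=\zeta$ is $\zeta\kappa$. So, given $\zeta$, the pair $(y_1,y_2)$ has probability $(1+y_1\zeta\kappa)(1+y_2\zeta\kappa)/4$, and the third triple holds. Its unconditional probability is $(1+y_1y_2\kappa^2)/4$, so $\theta_*$ fails. □

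### 4.3. Undecidability

The two lemmas give the main result for finite variables.

**Theorem 14.** *For every admissible notion of independence, the implication problem for conditional probabilities on finite ranges of unspecified size is undecidable.*

**Proof.** The pair $(J,\theta_*)$ is computable from the presentation. For null presentations, $J$ implies $\theta_*$ by Lemma 12. On strictly positive distributions, Definition 10 makes every admissible notion coincide with (1). So for refutable presentations $J$ does not imply $\theta_*$, by Lemma 13. A decision procedure would contradict Theorem 11. □

This has two consequences for systems of rules.

**Corollary 15.** *On finite ranges of unspecified size:*

1. *for each notion of Definition 1, the valid implications are not recursively enumerable, so no effective system of rules is sound and complete;*
2. *there is a graphoid that is not the model of any conditional probability under any admissible notion.*

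**Proof.** For the first claim, fix the ranges. The existence of a conditional probability that satisfies $J$ and violates $\theta$ is then a first-order sentence over the reals, which is decidable by Tarski's theorem. So the invalid implications are recursively enumerable. By Theorem 14, the valid ones are not.

For the second claim, consider the decidable set of presentations for which $\theta_*\in\bar J$. It contains no refutable presentation, by Lemma 13 and because strictly positive distributions on finite ranges induce graphoids. By Theorem 11, it misses some null presentation. For that presentation, $\bar J$ contains $J$ but not $\theta_*$, and Lemma 12 shows that it is not a model. □

## 5. Conclusions

For logically independent variables with countable ranges, the closure computed in [1] always describes the independence model of a coherent conditional probability, and it misses no consequence under the notions of Definition 1. It may contain triples that are not consequences, since not all graphoid properties are sound in this setting. Theorems 6 and 8 and Corollary 9 give the exact rules.

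For finite ranges, the graphoid closure does miss consequences, and no algorithm computes the full set of consequences under any admissible notion. The difference comes from the law of total probability used in (11), which finite additivity does not guarantee for infinite partitions.

Two settings are not treated here: variables subject to prescribed logical constraints, and finite-range notions that use the zero-layers of the whole sample space and therefore need not satisfy Definition 10(i).
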